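# Learning Max-Sum Classifiers on the Pixel Grid Takes Time Exponential in the Inverse Margin, Assuming Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Franc and Savchynskyy showed that a max-sum classifier can be learned from polynomially many linear inequalities when the training problems have strictly trivial equivalents. We determine the cost of replacing this assumption by a margin assumption on the 4-neighbourhood pixel grid. Suppose that some classifier with pairwise interactions at most $B$ fits the data with margin one per mislabeled pixel. For a fixed label set, a consistent classifier can then be found in time $2^{O(B)}$ times a polynomial. Assuming the Gap Exponential Time Hypothesis, we prove that every learner which returns a classifier of the given model needs time $2^{\Omega(B)}$ in the worst case. The bound holds (i) for fitting three examples with binary labels and binary observations, and (ii) for reaching a small constant pixel error on one image in the homogeneous segmentation model with three labels. With two examples in (i), or two labels in (ii), learning is polynomial. We also prove, without any hypothesis, that the worst-case Sherali–Adams order needed to certify some consistent classifier is $\Theta(B)$.

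**Keywords:** max-sum classifier, margin, linear programming relaxation, lower bounds

## 1. Introduction

Consider a graph $(\mathcal T,\mathcal E)$ in which every object $t$ carries an observation $x_t\in\mathcal X$ and a label $y_t$ from a finite set $\mathcal Y$. A *max-sum classifier* responds to $\mathbf x$ with a labeling that maximizes the score

$$F(\mathbf x,\mathbf y)=\sum_{t\in\mathcal T}q_t(y_t,x_t)+\sum_{\{t,t'\}\in\mathcal E}g_{tt'}(y_t,y_{t'}).$$

The classifier is *consistent* with examples $(\mathbf x^j,\mathbf y^j)$, $j=1,\dots,m$, if each $\mathbf y^j$ is the only maximizer of $F(\mathbf x^j,\cdot)$. Unless stated otherwise, the graph is a rectangular pixel grid with the 4-neighbourhood.

This article asks how long it takes to find a consistent classifier when one with a given margin is known to exist. The hardness of maximizing $F$ does not answer this question. The learner chooses the quality functions, so it may choose easy ones, and it need not verify its own output.

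### 1.1 Existing Results on the Cost of Learning

Franc and Savchynskyy (2008) learn classifiers whose training problems have a *strictly trivial equivalent*, meaning a reparametrization in which the correct labeling uniquely maximizes every term. Their method calls no max-sum solver. For general classifiers they train with the linear programming (LP) relaxation, with no guarantee of reaching a prescribed precision. Kulesza and Pereira (2007) showed that separable data need not be separable under approximate inference. Finley and Joachims (2008) and Meshi et al. (2016) study why relaxed training nevertheless tends to produce tight relaxations.

The closest hardness result is that of Sontag et al. (2010): testing separability is NP-hard on general graphs. Meshi et al. (2013) prove hardness when a tree structure must also be learned. These results do not determine the dependence on the margin.

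For inference on planar graphs, the shifting technique of Baker (1994) gives approximation schemes, and Marx (2007) proved nearly matching lower bounds. Magen and Moharrami (2009) combined shifting with the Sherali–Adams hierarchy. Angelidakis et al. (2019) deduced that $O(1/\varepsilon)$ levels solve $(1+\varepsilon)$-stable planar independent set problems. Our upper bound adapts these arguments. In all these works the objective is given, whereas a lower bound for learning must hold for every objective that fits the data.

### 1.2 Contributions

- Under Gap-ETH, we show that the optimal running time on the grid is $2^{\Theta(B)}$ up to polynomial factors, where $B$ is the inverse margin and the label set is fixed. The lower bound needs only three binary examples.
- We prove the same conditional bound in the 18-parameter, three-label case of the segmentation model of Franc and Savchynskyy (2008, Section 7.1). It holds for one training image, even if a small constant fraction of its pixels may be mislabeled.
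- We show that three is the smallest possible number in both statements. With two examples, or two labels in the segmentation model, strictly trivial equivalents always suffice.
- Unconditionally, we construct training sets on which no consistent classifier has tight relaxations of order $\gamma B$, for a constant $\gamma>0$. Order $B+2$ always suffices.

The lower bounds concern learners that return a classifier of the given model.

### 1.3 Structure of the Article

Section 2 defines the problems and states the main theorem. Section 3 treats the tractable cases. Section 4 constructs the hard training sets. Sections 5 and 6 derive the bounds on running time and relaxation order, and Section 7 concludes. Two longer proofs are in the appendices.

## 2. Learning Problems and Relaxations

### 2.1 Learning with a Margin

Let $L$ be the Hamming distance. The *hinge loss* on example $j$ is

$$\xi_j=\max_{\mathbf y}\big[L(\mathbf y^j,\mathbf y)+F(\mathbf x^j,\mathbf y)-F(\mathbf x^j,\mathbf y^j)\big].$$

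**Definition 1** *The* interaction *of a classifier is the maximum of*

$$|g_{tt'}(a,b)+g_{tt'}(a',b')-g_{tt'}(a,b')-g_{tt'}(a',b)|$$

*over all edges and labels. For an integer $B\ge1$, a training set is* $B$-consistent *if some classifier with interaction at most $B$ has zero hinge loss on every example.*

In the *tabular model*, $\mathcal X$ is finite and all entries of all $q_t$ and $g_{tt'}$ are free parameters.

**Problem 1** *(Tabular model). Given $B$ and a $B$-consistent training set on a grid, find a consistent classifier.*

In the *segmentation model*, $x_t\in[-1,1]^3$ and $q_t(y,x)=\langle\mathbf w_y,x\rangle$. All edges, oriented rightwards or downwards, share one table $g$. The parameter vector $\mathbf w$ consists of the vectors $\mathbf w_y$ and this table. The interaction is at most $2\|\mathbf w\|$, where the norm is Euclidean.

**Problem 2** *(Segmentation model with tolerance $\kappa$). Given $B$ and one labeled image on which some $\mathbf w$ with $\|\mathbf w\|\le B$ has zero hinge loss, find parameters for which every maximizer of the score mislabels fewer than $\kappa|\mathcal T|$ pixels.*

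Neither problem restricts the norm or the margin of the output.

We use the Gap Exponential Time Hypothesis, or *Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2017), in the following form. For some $\varepsilon,\eta\in(0,1)$, no algorithm running in time $O(2^{\eta N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which at most $(1-\varepsilon)N$ clauses can be satisfied. The weaker hypothesis *ETH* excludes time $2^{o(N)}$ for satisfiability itself (Impagliazzo et al., 2001). Algorithms are deterministic throughout.

**Theorem 1** *There is a constant $\kappa>0$ such that the following statements hold both for Problem 1 with $|\mathcal X|=|\mathcal Y|=2$ and $m=3$, and for Problem 2 with $|\mathcal Y|=3$.*

1. *Under Gap-ETH, there is $\beta>0$ such that the problem cannot be solved in time $2^{\beta B}\operatorname{poly}(|\mathcal T|)$.*
2. *Under ETH, there is a constant $C$ such that it cannot be solved in time $2^{B/\log^C(B+1)}\operatorname{poly}(|\mathcal T|)$.*
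3. *Unless $\mathrm P=\mathrm{NP}$, it cannot be solved in time $\operatorname{poly}(B,|\mathcal T|)$.*

### 2.2 Relaxations of Higher Order

A *relaxed labeling of order $r$* assigns to every set of at most $r$ objects a distribution over its labelings, with consistent marginals. It defines an expectation $\tilde{\mathbb E}$ on sums of functions of at most $r$ labels. The Sherali–Adams relaxation of order $r$ maximizes $\tilde{\mathbb E}F$. The Lasserre relaxation additionally requires $\tilde{\mathbb E}p^2\ge0$ for polynomials $p$ of degree at most $r/2$ in the label indicators.

A relaxation is *exact* on an example if its only optimum is concentrated on the correct labeling. Order two is the usual LP relaxation. By strict complementarity, it is exact precisely when the correct labeling is optimal and the problem has a strictly trivial equivalent.

## 3. Tractable Cases

### 3.1 Bounded Interaction

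**Theorem 2** *If a classifier on a grid has interaction at most $B$ and zero hinge loss on an example, its relaxation of order $B+2$ is exact on that example. Problems 1 and 2 can be solved in time $|\mathcal Y|^{O(B)}$ times a polynomial in the input length.*

**Proof** Fix an example $(\mathbf x,\mathbf y^*)$. Put $\Phi(\mathbf y)=F(\mathbf x,\mathbf y)-F(\mathbf x,\mathbf y^*)$ and $L(\mathbf y)=L(\mathbf y^*,\mathbf y)$. We can write

$$\Phi(\mathbf y)=\sum_t u_t(y_t)+\sum_{\{t,t'\}}I_{tt'}(y_t,y_{t'}),$$

where $|I_{tt'}|\le B$ and each term vanishes as soon as one of its arguments is the correct label.

Let $k=B+2$. Obtain $\mathbf y^{(i)}$ from $\mathbf y$ by restoring the correct labels in all rows congruent to $i$ modulo $k$. Unary and horizontal terms survive for $k-1$ residues, and vertical terms for $k-2$. Also $\sum_iL(\mathbf y^{(i)})=(k-1)L(\mathbf y)$. Hence

$$(k-1)\Phi(\mathbf y)+L(\mathbf y)=\sum_i\big[\Phi(\mathbf y^{(i)})+L(\mathbf y^{(i)})\big]+\Big[\sum_{\text{vertical}}I_{tt'}-BL(\mathbf y)\Big].\tag{1}$$

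Charge each vertical edge to its upper pixel. The last bracket then becomes a sum of nonpositive terms, each involving at most two labels.

For a fixed $i$, list the unrestored pixels strip by strip, and column by column within each strip. Every term of $\Phi(\mathbf y^{(i)})+L(\mathbf y^{(i)})$ lies within $k$ consecutive pixels of this list. The marginals of a relaxed labeling of order $k$ on these windows extend, as a Markov chain, to a true distribution. Zero hinge loss and (1) therefore give $(k-1)\tilde{\mathbb E}\Phi\le-\tilde{\mathbb E}L$, which proves exactness.

To learn, require interaction at most $B$ and $\max_{\mathbf y}[\Phi(\mathbf y^{(i)})+L(\mathbf y^{(i)})]\le0$ for all examples and residues. Each maximum is a longest path in an acyclic graph with $O(|\mathcal T||\mathcal Y|^k)$ arcs, whose lengths are affine in the parameters. Node potentials turn these requirements into linear inequalities. The system is feasible by assumption, and by (1) all its solutions are consistent. For Problem 2, use $2B$ in place of $B$. ■

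### 3.2 Two Examples or Two Labels

We use two results of Franc and Savchynskyy (2008). A supermodular problem with a unique solution has a strictly trivial equivalent (their Theorem 3). Consistent classifiers with such equivalents on all examples are described by polynomially many linear inequalities (their system (20)).

**Theorem 3** *Suppose that a consistent classifier exists and that either (a) the model is tabular and $m=2$, or (b) it is the segmentation model with $|\mathcal Y|=2$. Then some consistent classifier has a strictly trivial equivalent on every example. Learning is therefore polynomial, regardless of $B$.*

**Proof** Having a strictly trivial equivalent is unaffected by renaming the labels separately at each object.

(a) Let $U=\{t:y_t^1\ne y_t^2\}$. Every connected component of $U$ contains an object with $x_t^1\ne x_t^2$. Otherwise, exchanging the two labelings on that component would preserve the sum of their scores, contradicting consistency.

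At these objects and outside $U$, let $q_t(y,x_t^j)$ be the indicator of $y=y_t^j$. On edges inside $U$, let $g_{tt'}$ be the indicator of the two observed label pairs. Set all other qualities to zero. Then $\mathbf y^j$ is the only labeling that maximizes every term for $\mathbf x^j$. Ordering the labels with $y_t^1$ lowest and $y_t^2$ highest makes all edges supermodular.

(b) A table on two labels is supermodular or submodular. In the second case, exchange the labels on the black squares of a chessboard pattern. ■

## 4. A Training Set That Compares Two Graphs

Let $G_1,G_2$ be graphs on $\{1,\dots,n\}$, and let $\theta,\Delta$ be integers between $1$ and $n$. Loops are allowed, and a looped vertex belongs to no independent set. Write $\alpha(G)$ for the independence number.

Suppose that one graph has $\alpha\ge\theta$ and the other has $\alpha\le\theta-\Delta$. We build an $O(n^2/\Delta)$-consistent training set for which every consistent classifier reveals which graph is which. From now on, $C$ denotes positive absolute constants whose values may change.

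### 4.1 The Board

The *board* of a graph $G$ is an array of cells with $n$ columns and $n+\theta$ rows, in the spirit of the tiling problems of Marx (2007). Each side of a cell carries an *activity bit* and a *value bit*, shared with the adjacent cell.

A cell is *idle* if its eight bits are zero. The cell in row $i$ and column $k$ is *active* if its four activity bits are one and its left, right, upper and lower value bits $l,r,u,d$ satisfy the following rules.

- For $i\le n$: $l=r$ and $u=d$. In addition, $l=u$ if $i=k$, and $lu=0$ if $ik$ is an edge or a loop of $G$.
- For $i>n$: $l+u=r+d$. In addition, $l=0$ if $k=1$, and $r=1$ if $k=n$.

Idle and active cells are *legal*. A row or column is *clean* if all its cells are legal.

**Lemma 1** *(a) If $\alpha(G)\ge\theta$, all cells can be made active simultaneously. (b) If $V<n$ cells are illegal, then the clean rows are either all idle or all active. In the latter case $\alpha(G)\ge\theta-4V$.*

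**Proof** (a) Take an independent set $\{k_1,\dots,k_\theta\}$. In the upper square, put value one along the rows and columns with these indices. Continue the line in column $k_i$ down to row $n+i$, and from there to the right border. Set all other value bits to zero.

(b) Adjacent legal cells have the same activity. Some column is clean, and it meets every clean row. This proves the first claim.

Suppose the clean rows are active. Let $V_1$ and $V_2$ count the illegal cells in and below the upper square. Consider the indices $k$ for which row $k$ and the upper part of column $k$ are legal and cell $(n,k)$ has $d=1$. These indices form an independent set. Thus at most $\alpha(G)+2V_1$ ones enter the lower part from above.

The sum of $r+d-l-u$ over the lower cells is at most $2V_2$. It telescopes to a sum over the boundary, which is at least $(\theta-V_2)-V_2-(\alpha(G)+2V_1)$. ■

Next we express legality by equations $a=b+c$ between distinct variables in $\{0,1\}$, with integer addition.

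**Lemma 2** *Let $\mathcal A\subsetneq\{0,1\}^8$ contain zero. There is a system of such equations, with eight terminal variables, having the following properties. Terminal values in $\mathcal A$ extend to exactly one solution, and other terminal values to none. The incidence graph can be drawn in a square without crossings, with the terminals at prescribed boundary points.*

**Proof** For given $a,b$, the system

$$a=c+d,\qquad b=c+e,\qquad f=d+e$$

has exactly one solution, in which $c=ab$ and $f=a\oplus b$. Its incidence graph is a hexagon with three pendant vertices, so it provides planar AND and XOR gates.

The indicator of the complement of $\mathcal A$ vanishes at zero, so it is an XOR of nonempty monomials. Draw a circuit for it. Replace each crossing of wires $a,b$ by the planar crossover with gates $f=a\oplus b$, $a\oplus f$ and $b\oplus f$ (see McColl, 1981).

Finally, attach to the output $v$ the equations $v=a+b$, $a=v+c$, $b=v+d$, with fresh $a,b,c,d$. Their incidence graph is planar, and they force all five variables to be zero. ■

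We apply Lemma 2 to every cell. There are finitely many cell types, so the systems have bounded size. By uniqueness, all variables of an idle cell are zero.

### 4.2 A Planar Graph with Three Colours

We build a graph $H$ in which every vertex $v$ has a list $\Lambda(v)\subseteq\{1,2,3\}$ of permitted colours. For $s\in\{1,2\}$, put $\bar s=3-s$ and call the board of $G_s$ *board $s$*.

Every variable of board $s$ becomes a vertex with list $\{s,3\}$. Colour $s$ represents value zero and colour $3$ represents value one. Every equation $a=b+c$ becomes a *gadget* with four new vertices and three triangles

$$\{b,p_1,p_2\},\qquad\{a,p_2,p_3\},\qquad\{c,p_3,p_4\}.$$

The lists are $\Lambda(p_1)=\Lambda(p_4)=\{\bar s,3\}$, $\Lambda(p_2)=\{1,2\}$ and $\Lambda(p_3)=\{1,2,3\}$. Each solution of the equation extends to a proper colouring as in Table 1.

| Values of $(a,b,c)$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ |
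|---|---|---|---|---|
| $(0,0,0)$ | $3$ | $\bar s$ | $3$ | $\bar s$ |
| $(1,1,0)$ | $\bar s$ | $s$ | $\bar s$ | $3$ |
| $(1,0,1)$ | $3$ | $\bar s$ | $s$ | $\bar s$ |

*Table 1: Colours of the new vertices of a gadget on board $s$.*

Mirror board 2 so that the right ends of the rows of the two boards face each other. In each row, let $e_s$ be the activity variable at that end of board $s$. Join $e_1$ and $e_2$ by a *link*. It has new vertices $d_s$ with list $\{s,3\}$ and $o_s$ with list $\{1,2\}$, for $s=1,2$, and the edges

$$\text{rungs: }\ e_1d_1,\ e_2d_2,\ o_1o_2;\qquad\text{rails: }\ d_1o_1,\ d_2o_2,\ e_1o_2,\ e_2o_1.$$

A link is a hexagon with one chord. Thus $H$ is planar, and its degree is bounded.

In the *base colouring*, all variables have value zero, each $d_s$ has colour $3$, and each $o_s$ has colour $s$. Let $Z^1,Z^2,Z^3$ be its colour classes.

An assignment that makes all of board $s$ active defines the *rival sets* $\hat Z^1,\hat Z^2,\hat Z^3$ of that board. Recolour board $s$ according to the assignment and Table 1, and give every $d_s$ colour $s$. Then, in class $s$, replace every $o_s$ by $o_{\bar s}$. The rival sets are independent and respect the lists. They cover every vertex once, except that each $o_s$ is uncovered and each $o_{\bar s}$ is covered twice.

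### 4.3 Three Binary Examples

We represent the vertices of $H$ by disjoint connected *regions* $R_v$ of bounded size in a grid with $O(n^2)$ pixels. We require three properties.

- Each edge $uv$ corresponds to exactly one pair of adjacent pixels from $R_u$ and $R_v$, called a *contact*. Distinct regions have no other adjacencies.
- Two pixels that belong to contacts are adjacent only if they form a contact.
- Each region has a *root* pixel that belongs to no contact.

To obtain this layout, draw each of the finitely many cell and link types with boxes for vertices and disjoint rectilinear curves for edges. Refine the grid by a sufficiently large constant, and divide each curve between its two endpoints. The remaining pixels are *background*.

For a vertex set $Z$, let $\mathbf y(Z)$ be the indicator of $\bigcup_{v\in Z}R_v$. The training set consists of three examples:

$$\mathbf y^j=\mathbf y(Z^j),\qquad \mathbf x^j=\mathbf y(\{v:j\in\Lambda(v)\}),\qquad j=1,2,3.$$

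We also write $\hat{\mathbf y}^j=\mathbf y(\hat Z^j)$. For an arbitrary tabular classifier, define

$$\omega(v)=F(\mathbf 1,\mathbf y(\{v\}))-F(\mathbf 1,\mathbf 0),\qquad D=\sum_{\text{links}}\big[\omega(o_1)-\omega(o_2)\big].$$

**Lemma 3** *For every consistent classifier, $\alpha(G_1)\ge\theta$ implies $D>0$, and $\alpha(G_2)\ge\theta$ implies $D<0$.*

**Proof** There are coefficients $\omega',\omega''$ such that every vertex set $Z$, with indicator $z$, satisfies

$$F(\mathbf x^j,\mathbf y(Z))=F(\mathbf x^j,\mathbf 0)+\sum_v\omega(v)z_v+\sum_{v:\,j\notin\Lambda(v)}\omega'(v)z_v+\sum_{uv\in H}\omega''(uv)z_uz_v.\tag{2}$$

The last two sums vanish for $Z^j$ and $\hat Z^j$. If $\alpha(G_s)\ge\theta$, board $s$ has rival sets by Lemma 1. Counting how often each vertex is covered gives

$$\sum_{j=1}^3\big[F(\mathbf x^j,\mathbf y^j)-F(\mathbf x^j,\hat{\mathbf y}^j)\big]=\begin{cases}D,&s=1,\\-D,&s=2.\end{cases}\tag{3}$$

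Consistency makes the left side positive. ■

We now exhibit a classifier with a large margin. For any binary labeling $\mathbf y$, let $z_v$ be the label at the root of $R_v$. Call the gadget triangles and the rungs *cliques*, and put $z(K)=\sum_{v\in K}z_v$. Call a pair of adjacent pixels *inner* if both lie in one region. With $\lambda$ equal to twice the maximum degree of $H$ plus one, define

$$\Pi_j(\mathbf y)=\sum_{\text{cliques }K}(1-z(K))+2\sum_{\text{contacts}}y_ty_{t'}+\lambda\sum_{\text{inner}}(y_t-y_{t'})^2+2\sum_{t:\,x_t^j=0}y_t,$$

$$\sigma(\mathbf y)=\sum_{\text{gadgets}}z_{p_2}-\sum_{\text{variables }v}z_v,\qquad \psi(\mathbf y)=\sum_{\text{links}}(z_{o_1}-z_{o_2}),$$

$$S_j^\tau(\mathbf y)=\sigma(\mathbf y)+\tau\delta\,\psi(\mathbf y)-M\,\Pi_j(\mathbf y).\tag{4}$$

For fixed $\tau,\delta,M$, these are the scores of a single tabular classifier on the three examples. Its interaction is $O(M)$.

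**Lemma 4** *There are absolute integer constants $C_1,C_2$ such that, for $\delta=C_1n$ and $M=C_2\lceil n^2/\Delta\rceil$, the following statements hold.*

*(a) If $\alpha(G_2)\le\theta-\Delta$, then $S_j^1(\mathbf y^j)-S_j^1(\mathbf y)\ge L(\mathbf y^j,\mathbf y)/C$ for all $j$ and $\mathbf y$.*

*(b) If $|\tau|\le2$ and $L(\mathbf y^1,\mathbf y)<n^2/2$, then $S_1^\tau(\mathbf y)-S_1^\tau(\mathbf y^1)\le L(\mathbf y^1,\mathbf y)$.*

*(c) If $\tau\le0$, any rival sets of board 1 satisfy $S_1^\tau(\hat{\mathbf y}^1)-S_1^\tau(\mathbf y^1)\ge n^2$.*

*The same holds after exchanging the indices 1 and 2 of graphs, boards and examples, and negating $\tau$.*

The proof is in Appendix A. By (a) and rescaling, the training set is $O(n^2/\Delta)$-consistent whenever one of the graphs has $\alpha\le\theta-\Delta$.

### 4.4 One Image with Three Labels

The construction transfers to the segmentation model, where it also tolerates errors.

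**Lemma 5** *There is a constant $\kappa>0$ with the following property. From $G_1,G_2,\theta,\Delta$ one can construct in polynomial time a labeled image with $O(n^2)$ pixels and labels $\{0,1,2\}$ such that:*

*(a) If one of the graphs has $\alpha\le\theta-\Delta$, some $\mathbf w$ of norm $O(n^2/\Delta)$ has zero hinge loss.*

*(b) Suppose that every maximizer for $\mathbf w$ mislabels fewer than $\kappa|\mathcal T|$ pixels. Then the third coordinate of $\mathbf w_2-\mathbf w_0$ is positive if $\alpha(G_1)\ge\theta$, and negative if $\alpha(G_2)\ge\theta$.*

The proof is in Appendix B.

## 5. Lower Bound on the Running Time

A learner lets us *compare $G_1$ and $G_2$ at threshold $\theta$*. Build the training set or the image, put $B=C\lceil n^2/\Delta\rceil$, and run the learner for its allotted time. Declare $G_1$ the winner if the output has $D>0$ in Problem 1, or a positive third coordinate of $\mathbf w_2-\mathbf w_0$ in Problem 2. In all other cases, declare $G_2$ the winner.

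By Lemmas 3–5, a graph with $\alpha\ge\theta$ always beats one with $\alpha\le\theta-\Delta$. The outcome may be arbitrary for other pairs. By convention, every graph beats itself.

We combine these comparisons with self-reduction, as Selman (1979) does for selective sets. Since each stage loses $O(\Delta)$, we decide a whole block of vertices at once. The selection step is a variant of the king theorem of Landau (1953); see Ajtai et al. (2016) for selection with imprecise comparisons.

**Lemma 6** *Let $\theta\ge\Delta$. From a list of graphs, one of which has $\alpha\ge\theta$, two comparisons per pair suffice to select a graph with $\alpha\ge\theta-2(\Delta-1)$.*

**Proof** Compare all pairs at $\theta$ and at $\theta'=\theta-\Delta+1$. We claim that some candidate $X$ has this property: for every $Y$, there is $X'$ such that $X$ beats $X'$ at $\theta'$ and $X'$ beats $Y$ at $\theta$.

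Otherwise, choose a counterexample $Y=f(X)$ for each $X$, and let $Q$ be a cycle of the map $f$. For $X\in Q$, the members of $Q$ beaten by $X$ at $\theta'$ are disjoint from those that beat $f(X)$ at $\theta$. Summed over $X\in Q$, each of these two counts equals $|Q|(|Q|+1)/2$. This gives $|Q|(|Q|+1)\le|Q|^2$, a contradiction.

Select such an $X$ and take $Y$ with $\alpha(Y)\ge\theta$. Then $\alpha(X')\ge\theta'$, and hence $\alpha(X)\ge\theta'-\Delta+1$. ■

The *clause graph* $G$ of a 3-CNF formula with $N$ clauses has $n=3N$ vertices, one per literal occurrence. Two occurrences are adjacent if they share a clause or contradict each other. Then $\alpha(G)$ is the largest number of simultaneously satisfiable clauses. Let $G_U$ be $G$ with loops added outside $U$.

**Algorithm 1** Finding an independent set with a learner

1. Split the vertices into $\ell$ blocks of size at most $\lceil n/\ell\rceil$. Set $U:=\{1,\dots,n\}$ and $\theta:=N$.
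2. For the next block $Q$ and each independent $A\subseteq U\cap Q$, form $U_A$ by deleting from $U$ the set $Q\setminus A$ and all neighbours of $A$.
3. Select one of the graphs $G_{U_A}$ by the procedure of Lemma 6. Set $U:=U_A$ and $\theta:=\theta-2(\Delta-1)$.
4. If a block remains, go to Step 2. Otherwise return $U$.

**Proof of Theorem 1** Vertices of $U$ in processed blocks have no neighbours in $U$, so the output is always independent. In Step 2, some candidate preserves the independence number. For a satisfiable formula, the output therefore has size at least $N-2\ell(\Delta-1)$.

Take $\Delta=\lceil\varepsilon N/(4\ell)\rceil$. Then this size exceeds $(1-\varepsilon)N$, so the algorithm decides the gap problem. It makes $O(\ell\,4^{n/\ell})$ comparisons, with $B=O(\ell n/\varepsilon)$. A learner with time $2^{\beta B}\operatorname{poly}(|\mathcal T|)$ gives total time

$$2^{(2/\ell+C\beta\ell/\varepsilon)n}\operatorname{poly}(n).$$

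Choosing first a large constant $\ell$ and then a small $\beta$ contradicts Gap-ETH. This proves statement 1.

For statement 2, Dinur (2007) reduces satisfiability with $N_0$ clauses, in polynomial time, to a problem with constant gap and $O(N_0\log^aN_0)$ clauses, for a constant $a$. Take $\ell=\lceil\log^{a+1}N_0\rceil$. Then $n/\ell=o(N_0)$ and $B=O(N_0\log^{2a+1}N_0)$. The exponent $C=2a+2$ would give total time $2^{o(N_0)}$.

For statement 3, take $\ell=n$ and $\Delta=1$. Algorithm 1 then decides satisfiability with $O(n)$ comparisons and $B=O(n^2)$. ■

## 6. Lower Bound on the Order of the Relaxation

We use the following theorem of Schoenebeck (2008); see also Grigoriev (2001). There are constants $d_0,\gamma_0>0$ such that, for every large $\nu$, some 3-CNF formula with $\nu$ variables and $d_0\nu$ clauses has two properties. First, no assignment satisfies more than $9/10$ of its clauses. Second, it has a Lasserre solution of order $\lfloor\gamma_0\nu\rfloor$ under which each clause holds with probability one.

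**Theorem 4** *There is $\gamma>0$ such that, for every sufficiently large $B$, some $B$-consistent set of three binary examples on a grid with $O(B^2)$ pixels has the following property. For every consistent tabular classifier, there is an example $j$ on which the Sherali–Adams and Lasserre relaxations of order $\lfloor\gamma B\rfloor$ have values strictly above $F(\mathbf x^j,\mathbf y^j)$.*

**Proof** Let $G_2$ be the clause graph of the formula above, and let $G_1$ be edgeless. Let $\theta$ be the number of clauses and $\Delta=\lfloor\theta/10\rfloor$. By Lemma 4, the training set is $B$-consistent for a suitable $\nu=\Theta(B)$. By Lemma 3, every consistent classifier has $D>0$.

For a truth assignment, let $k_i$ be the first true literal of clause $i$, or its first literal if none is true. Set all activity bits of board 2 to one, and set its value bits from $k_1,\dots,k_\theta$ as in the proof of Lemma 1(a). The bits of a cell depend only on the clauses associated with its row and column. The cell is active whenever these two clauses hold.

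Form rival sets as in Section 4.2, leaving the nonterminal vertices of illegal cells in their base colours. Each rival label is a function of at most six variables of the formula. Substitution thus turns the Lasserre solution of the formula into one of order $\Omega(\nu)$ for each example.

Every term in the last two sums of (2) vanishes whenever a particular set of at most two clauses holds. Its relaxed expectation is therefore zero. The number of rival sets covering each vertex is the same as in Section 4.2. Consequently (3) holds in relaxed expectation:

$$\sum_{j=1}^3\big[F(\mathbf x^j,\mathbf y^j)-\tilde{\mathbb E}F(\mathbf x^j,\hat{\mathbf y}^j)\big]=-D<0.$$

At least one summand is negative. ■

## 7. Conclusions

On the pixel grid, learning by an explicit linear system extends to every $B$-consistent training set, at a cost exponential in $B$. Under Gap-ETH, no learner for the same model can improve the exponent by more than a constant factor when the label set is fixed. For the order of the relaxation, the corresponding statement is unconditional. Strictly trivial equivalents cover all consistent pairs of tabular examples and the whole two-label segmentation model, and the full exponential cost appears with one more example or one more label.

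These are worst-case results, and we have not optimized the constants $\beta,\gamma,\kappa$. They do not restrict learners that use richer features.

## Appendix A.

This appendix proves Lemma 4. Fix an example $j$ and a labeling $\mathbf y$. A *defect* is any of the following:

1. a clique that meets $Z^j$ and has $z(K)\ne1$;
2. a rail with $z=1$ at both ends;
3. a vertex with $j\notin\Lambda(v)$ and $z_v=1$;
4. a region on which $\mathbf y$ is not constant;
5. a background pixel with label one.

Let $P$ be the number of defects. For gadgets, cells and links, "defect-free" refers to the first three kinds. A vertex is *changed* if $z_v$ differs from its value under $\mathbf y^j$. Let $h_s$ count the changed vertices of board $s$.

**The penalty.** We first show that

$$\Pi_j(\mathbf y)-\Pi_j(\mathbf y^j)\ge P.\tag{5}$$

Replace each contact product by $z_uz_v$. Errors arise only at nonconstant regions, and the term with $\lambda$ pays for them with one unit to spare per region. Every edge of $H$ is a rail or lies in exactly one clique. The first two sums of $\Pi_j$ therefore become

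$$\sum_K(1-z(K))^2+2\sum_{\text{rails}}z_uz_v.$$

A clique that misses $Z^j$ is a rung whose two lists exclude $j$. Its term drops by at most $z(K)$, which is covered by half of the last sum of $\Pi_j$. What remains pays at least one unit per defect. This proves (5). The difference in (5) is zero if $P=0$.

**The links.** For $j=s\in\{1,2\}$, the rungs and rails of a defect-free link force

$$z_{o_s}=z_{e_s},\qquad z_{o_{\bar s}}=z_{d_s}=1-z_{e_s},\qquad z_{d_{\bar s}}=0.\tag{6}$$

For $j=3$, a defect-free link has $z_{o_s}=0$ and $z_{d_s}=1-z_{e_s}$ for both $s$. Since regions have bounded size,

$$h_1+h_2\le L(\mathbf y^j,\mathbf y)\le C(h_1+h_2+P).\tag{7}$$

Let $a_s$ be the contribution of board $s$ to $\sigma(\mathbf y^j)-\sigma(\mathbf y)$, and let $\Psi=\psi(\mathbf y^j)-\psi(\mathbf y)$. Then $a_s\ge-h_s$, and

$$S_j^\tau(\mathbf y^j)-S_j^\tau(\mathbf y)\ge a_1+a_2+\tau\delta\Psi+MP.\tag{8}$$

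For $j=3$ we have $|\Psi|\le P$.

**A board with $s\ne j$.** Let $U$ consist of the changed variables of this board if $j=3$, and of its changed vertices $p_2$ if $j=\bar s$. Each member of $U$ contributes one to $a_s$. Every other changed variable or changed $p_2$ is a defect of the third kind. Hence $a_s\ge|U|-P$.

In a defect-free gadget disjoint from $U$, the three variables and $p_2$ are unchanged. The triangles then determine $p_1,p_3,p_4$. Since degrees are bounded, $h_s\le C(|U|+P)$, and so

$$a_s\ge h_s/C-2P.\tag{9}$$

**The board with $s=j$.** Give each variable $v$ the value $1-z_v$. A defect-free gadget has $z_{p_1}=z_{p_4}=0$. In terms of the values $a,b,c$, its triangles say that $z_{p_2}=b$, $z_{p_3}=c$ and $a=b+c$. A defect-free cell is therefore legal. If it is idle, none of its vertices is changed.

Call a row *good* if its link and its cells on board $s$ are defect-free. At most $P$ cells are illegal, and at most $P$ rows are not good. Choose $C_1$ so that each row of a board has at most $\delta/4$ vertices. There are at most $2n$ rows, so $h_s\le\delta n/2$ and $|\Psi|\le4n$. Lemma 1(b) leaves two cases.

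*Case 1: either $P\ge n/2$, or $P<n/2$ and the clean rows are idle.* Here

$$h_s\le\delta P,\qquad|\Psi|\le8P.\tag{10}$$

For $P\ge n/2$, this follows from the general bounds just given. Otherwise it holds because good rows and their links are unchanged. Thus $a_s+\delta\Psi\ge h_s-10\delta P$.

*Case 2: $P<n/2$ and the clean rows are active.* More than $n/2$ rows are good. Their activity variables are changed, so $h_s\ge n^2/2$.

If $s=1$, each good row contributes two to $\Psi$ by (6), and no row contributes negatively. Hence

$$a_1+\delta\Psi\ge-h_1+\delta n\ge h_1.$$

If $s=2$ and $\alpha(G_2)\le\theta-\Delta$, then Lemma 1(b) gives $P\ge\Delta/4$. Hence

$$a_2+\delta\Psi\ge h_2-5\delta n\ge h_2-\frac{20\delta n}{\Delta}P.$$

**Proof of (a).** Substitute these estimates and (9) into (8), with $\tau=1$. Since $\Delta\le n$, for every $j$ we obtain

$$S_j^1(\mathbf y^j)-S_j^1(\mathbf y)\ge\frac{h_1+h_2}{C}+\Big(M-4-\frac{20\delta n}{\Delta}\Big)P.$$

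Take $C_2=20C_1+5$ and apply (7).

**Proof of (b).** The distance assumption excludes Case 2. By (8) and (10), the gain in score is at most $h_1+h_2+(16\delta-M)P$. This is at most $L(\mathbf y^1,\mathbf y)$.

**Proof of (c).** The labeling $\hat{\mathbf y}^1$ has no defects. At least $n^2$ variables leave class 1, no variable enters it, and no vertex $p_2$ leaves it. Thus $\sigma$ grows by at least $n^2$. The function $\psi$ decreases, which cannot lower the score when $\tau\le0$.

The construction is symmetric in the two boards, which gives the last assertion of the lemma. ■

## Appendix B.

This appendix proves Lemma 5. We place the three examples in one image and add small *probes* that bound the parameters from both sides. Examples are used in this way to fix parameters by Sontag et al. (2010) and Meshi et al. (2013).

**Encoding the examples.** For labelings with zero background, (4) expands to

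$$S_j^\tau=\text{const}+\sum_t(u_t^j+\tau u_t')y_t-2M\sum_{\text{contacts}}y_ty_{t'}+2\lambda M\sum_{\text{inner}}y_ty_{t'}.$$

Here $u_t'=\pm\delta$ at the roots of the vertices $o_1,o_2$, and $u_t'=0$ elsewhere. Choose an integer $\Gamma=O(M)$ that is at least $16\lambda M$ and at least every $|u_t^j|$ and $|u_t'|$. Encode example $j$ as follows.

| Pixel | Observation | Admissible labels |
|---|---|---|
| in a contact | $(u_t^j,-\Gamma,0)$ | $0,1$ |
| elsewhere in a region | $(-\Gamma,u_t^j,u_t')$ | $0,2$ |
| background | $(-\Gamma,-\Gamma,0)$ | $0$ |

The nonzero admissible label stands for the binary label one. Define a reference classifier $W^\tau$ by

$$q(0,x)=0,\qquad q(1,x)=x_1,\qquad q(2,x)=x_2+\tau x_3,$$

$$g^*(1,1)=-2M,\qquad g^*(1,2)=g^*(2,1)=g^*(2,2)=2\lambda M,$$

with all other entries of $g^*$ zero. On admissible labelings, its score equals $S_j^\tau$ up to a constant. Replacing an inadmissible label by zero gains at least $\Gamma-8\lambda M\ge\Gamma/2$.

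**The probes.** Let $\zeta\in(0,1)$ be a small rational constant, fixed below. In probes of the first four kinds, the two listed labelings correspond to the signs $+$ and $-$.

1. Single pixels $(\pm\zeta,-\Gamma,0)$, $(\pm\zeta,-2\Gamma,0)$ and $(\pm\zeta,-2\Gamma,\Gamma)$, labeled $1$ or $0$.
2. Single pixels $(-\Gamma,\pm\zeta,0)$ and $(-2\Gamma,\pm\zeta,0)$, labeled $2$ or $0$.
3. Single pixels $(\Gamma\pm\zeta,\Gamma,0)$, labeled $1$ or $2$.
4. For $a,b\in\{1,2\}$, a horizontal pair labeled $(a,b)$ or $(a,0)$. Coordinate $a$ of the left pixel is $\Gamma$, and coordinate $b$ of the right pixel is $-g^*(a,b)\pm\zeta$. Both third coordinates are zero, and the remaining coordinates are $-\Gamma$.
5. Single pixels $(-\Gamma,3\Gamma/2,\pm\Gamma)$, labeled $2$.

When a probe is surrounded by zero labels, its stated labeling beats every other by at least $\zeta$, under both $W^1$ and $W^{-1}$.

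The image contains the three examples and $n^2$ copies of each probe. Each piece has its own frame of background pixels, and no frame touches the image border. All remaining pixels are background. The image has $O(n^2)$ pixels, so we can fix $\kappa$ with $\kappa|\mathcal T|\le n^2/4$.

We work with unscaled observations below. Dividing them by $2\Gamma$ puts them in $[-1,1]^3$ and corresponds to multiplying each $\mathbf w_y$ by $2\Gamma$.

**Proof of (a).** Choose $\tau=\pm1$ according to Lemma 4(a). Given any labeling, first reset its inadmissible labels outside the probes, gaining at least $\Gamma/2$ per pixel. The score then splits over the examples and probes. Restoring their correct labels gains at least a positive constant per pixel. A constant multiple of $W^\tau$ therefore has zero hinge loss. After scaling the observations, its norm is $O(M)=O(n^2/\Delta)$.

**Proof of (b).** Write the score of the learned classifier as a constant plus

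$$\sum_tU_t(y_t)+\sum_{\{t,t'\}}J(y_t,y_{t'}),$$

where each term vanishes if one of its arguments is zero. Away from the image border, $U_t(a)=\langle A_a,x_t\rangle+\mu_a$. Here $A_a=\mathbf w_a-\mathbf w_0$ has coordinates $A_{a1},A_{a2},A_{a3}$, and $\mu_a$ does not depend on $t$.

Fix a maximizer. It has fewer than $n^2/4$ errors, so some copy of each probe is labeled correctly together with its frame. Changing a pixel of that copy cannot increase the score.

The probes of the first kind give $|\langle A_1,x\rangle+\mu_1|\le\zeta A_{11}$ for

$$x\in\{(0,-\Gamma,0),\ (0,-2\Gamma,0),\ (0,-2\Gamma,\Gamma)\}.$$

Those of the second kind give $|\langle A_2,x\rangle+\mu_2|\le\zeta A_{22}$ for $x=(-\Gamma,0,0)$ and $x=(-2\Gamma,0,0)$. In particular, $A_{11},A_{22}\ge0$. Put $\rho=\max(A_{11},A_{22})$. Taking differences yields

$$\Gamma A_{12},\ \Gamma A_{13},\ \Gamma A_{21},\ \mu_1,\ \mu_2=O(\zeta\rho).$$

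The remaining three kinds of probes then give, in order,

$$\Gamma(A_{11}-A_{22})=O(\zeta\rho),\qquad J(a,b)=\rho g^*(a,b)+O(\zeta\rho),\qquad |A_{23}|\le\tfrac32\rho+O(\zeta\rho).$$

All implied constants are independent of $\zeta$.

If $\rho=0$, labels away from the border do not affect the score. Some maximizer is then wrong on all those pixels, contrary to the assumption. We may therefore scale the classifier so that $\rho=1$. Put $\tau=A_{23}$, so that $|\tau|\le2$ for small $\zeta$. Changing $k$ pixels away from the border now changes the learned score and the score of $W^\tau$ by amounts that differ by at most $C\zeta k$. For small $\zeta$, the maximizer therefore has only admissible labels on the examples and their frames.

Suppose that $\alpha(G_1)\ge\theta$ but $\tau\le0$. On the first example, the maximizer is within distance $n^2/4$ of $\mathbf y^1$. Replace it there by the rival labeling $\hat{\mathbf y}^1$. By Lemma 4(b) and (c), the score of $W^\tau$ grows by at least $3n^2/4$. The learned score thus grows by at least $3n^2/4-C\zeta n^2$. This is positive for a sufficiently small constant $\zeta$, which contradicts maximality.

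Hence $\tau>0$. The symmetric argument on the second example shows that $\alpha(G_2)\ge\theta$ implies $\tau<0$. ■
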